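# Limited Memory, Long Memory: When Can Online L-BFGS Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online L-BFGS keeps only its last $\tau$ curvature pairs, which suggests that its data can be unlearned in constant space. We show that this is false. For every window $\tau\ge1$ and every bound $\kappa>1$ on the condition number, serving one deletion to constant accuracy after $T$ quadratic losses in dimension $d\ge2$ requires $\Omega(dT)$ bits. We then consider streams whose losses share an expected minimizer, and find a phase transition. The influence of one point is $O(1/T)$ below a critical condition number, and can be $\Omega(1/\sqrt T)$ above it. For one pair in the plane, the critical value is exactly $\frac12+\sqrt2$. For long windows it is $1+\widetilde\Theta(\tau^{-1/2})$ in every dimension $d\ge2$.

## 1 Introduction

A device that learns from a stream usually cannot keep the stream. When a user asks for deletion, the device must use its small state to recover the model that retraining would have produced.

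Stewart's Memory Pair [1] proposes online L-BFGS for this task. The learner stores a parameter vector and $\tau$ curvature pairs, and the unlearner uses the same pairs to take a reverse step. The proposal rests on two plausible expectations: strong convexity should damp the effect of a point on the parameter, and its curvature pair is discarded after $\tau$ steps.

However, the stored pairs determine the next step, and that step becomes a stored pair. Information can therefore outlive the pair that first carried it. We ask: **when does the L-BFGS window forget, and what does unlearning cost when it does not?**

## 2 Stream-Native Forgetting

We study two kinds of stream.

- *Arbitrary streams.* Here we ask whether any small unlearner can be paired with online L-BFGS.
- *Centred streams.* Every loss has the same expected minimizer, and gradient noise does not vanish there. Here we ask how far one deletion moves the model.

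### 2.1 Contributions

1. **Storage lower bound.** One deletion requires $\Omega(dT)$ bits, even when all Hessians are arbitrarily close to the identity (Theorem 1).
2. **Exact threshold for one pair.** On planar centred streams, deletion influence jumps from order $1/T$ to order $1/\sqrt T$ at $\kappa=\frac12+\sqrt2$ (Theorem 2).
3. **Threshold for long windows.** For large $\tau$, the transition lies between $1+c/(\sqrt\tau\log2\tau)$ and $1+C/\sqrt\tau$, independently of the dimension $d\ge 2$ (Theorem 3).

**Design intuition.** A BFGS update depends on the direction of a step and ignores its length. Near the minimizer of a loss, a tiny displacement can thus change the next preconditioner by a constant. For the same reason, a decaying step size does nothing to weaken the feedback inside the window.

## 3 Preliminaries

A *stream* is a sequence of quadratics $\ell_1,\dots,\ell_T$ on $\mathbb R^d$ with Hessians $I\preceq A_t\preceq\kappa I$. Starting from $w_1=0$ and $H_1=I$, online L-BFGS takes the steps
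$$w_{t+1}=w_t-\eta_tH_tg_t,\qquad g_t=\nabla\ell_t(w_t),\qquad \eta_t=\alpha/t .$$
This is the schedule $1/(\lambda t)$ of [1] with $\lambda=1/\alpha$.

Rescaling a curvature pair does not change the update. We therefore store a unit vector $s_t$ parallel to $H_tg_t$, together with $y_t=A_ts_t$. If $g_t=0$, we take $s_t=e_1$. Put
$$a_t=s_t^\top y_t,\qquad V_t=I-y_ts_t^\top/a_t,\qquad \gamma_t=a_t/\|y_t\|^2 .$$
The matrix $H_{t+1}$ is obtained from $\gamma_tI$ by applying
$$H\longmapsto V_j^\top HV_j+s_js_j^\top/a_j\tag{1}$$
for the last $\min(\tau,t)$ pairs, oldest first. This is the standard scaling [4, 6].

The *replay* $w^{-i}$ is the final iterate of the same algorithm on the stream with $\ell_i$ removed. We mark its variables with tildes and keep the original item indices. Thus $\tilde w_{i+1}=w_i$, and the replay processes item $t>i$ with step $\eta_{t-1}$.

**Definition 1 (Unlearner).** An *$M$-bit unlearner* computes an arbitrary $M$-bit summary of the whole stream. Given only the summary and a request $(i,\ell_i)$, it returns a vector $\hat w$. Shared randomness is free. It has *accuracy $r$* on a family of streams if $\Pr[\|\hat w-w^{-i}\|\le r]\ge2/3$ for every stream in the family and every $i$.

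**Definition 2 (Centred streams and influence).** A *design* is a deterministic sequence of Hessians $I\preceq A_t\preceq\kappa I$ and unit vectors $b_t$. Its *centred stream* is
$$\ell_t(w)=\tfrac12w^\top A_tw-\xi_tb_t^\top w,$$
where the $\xi_t$ are independent uniform signs. The *deletion influence* is
$$\mathcal I_T=\sup_{\text{designs}}\ \max_{i\le T}\ \bigl(\mathbb E\|w_{T+1}-w^{-i}\|^2\bigr)^{1/2}.$$

## 4 Related Work

### 4.1 Quasi-Newton Methods and Stability

L-BFGS [4] was adapted to streams by Schraudolph, Yu and Günter [5]. Mokhtari and Ribeiro [6] proved spectral bounds and convergence for the online method. Those results control one run, whereas deletion compares two. Asl and Overton [7] analyzed the search directions of scaled one-pair L-BFGS on a fixed nonsmooth function.

Gradient descent on smooth, strongly convex losses is stable because its steps contract [8]. Nonsmoothness [9] and acceleration [10] can cause much greater sensitivity. Like [9], our Theorem 1 exploits a discontinuity. Ours comes from the optimizer, since the losses are quadratic.

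### 4.2 Machine Unlearning and Storage

Hu, Schölkopf and Sanyal [3] use contraction to certify deletions for online gradient descent. Cherapanamjeri et al. [11] prove storage lower bounds for realizability testing. Radić, Singhal and Sanyal [12] prove memorization bounds for specific learners, such as threshold ERM. We follow the strategy of [11, 12] of decoding a secret from the answers to deletion requests.

The closest work is Stewart's follow-up [2]. It distinguishes direct from indirect memory in online L-BFGS, and observes experimentally that deeper windows realign more slowly. Its bound on the distance from the replay assumes that the update is contractive.

**Our contribution relative to prior art.** We analyze the standard recursion with no contraction assumption. To our knowledge, these are the first storage lower bound and the first forgetting thresholds for L-BFGS.

## 5 The Curvature Window

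We use four elementary properties of the window. In the plane, $x^\perp$ denotes $x$ rotated by a right angle. All proofs are in the appendix.

**Lemma 1.**

(a) If every Hessian in the window equals $aI$, then $H=I/a$.

(b) The matrices $H$ and $H^{-1}$ are bounded. For fixed Hessians, $H$ is Lipschitz in the stored directions. The constants depend only on $\tau$ and $\kappa$.

(c) In the plane, updating $H$ with a pair $(s,y)$ of any length gives
$$\frac{ss^\top}{\sigma}+h\,y^\perp y^{\perp\top},\qquad \sigma=s^\top y,\quad h=\frac{s^{\perp\top}Hs^\perp}{\sigma^2}.\tag{2}$$
A one-pair window with unit $s$ gives $H=(I+ss^\top-\hat y\hat y^\top)/\sigma$, where $\hat y=y/\|y\|$.

(d) If a plane contains all stored pairs, then $H$ preserves it and agrees there with the planar construction.

The next two lemmas pass from the window to the parameter on centred streams. Both assume $\alpha\ge12$. The distance between two lines is the least distance between unit vectors spanning them. Let $\chi_t$ be the distance between the lines of $g_t$ and $\tilde g_t$, with $\chi_t=2$ if either vector vanishes.

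**Lemma 2 (Fading windows).** Suppose there are $C$ and $\varrho\in(0,1)$ such that, for all designs, signs and deleted indices $i$,
$$x^\top H_tA_tx\ge\tfrac14\|x\|^2\quad\text{for all }t,x,\tag{3}$$
$$\|H_t-\tilde H_t\|^2\le C\varrho^{t-i}+C\sum_{i<j<t}\varrho^{t-j}\chi_j^2\quad\text{for all }t>i.\tag{4}$$
Then $\mathcal I_T=O(1/T)$. Condition (3) alone gives $\mathbb E\|w_t\|^2=O(1/t)$, and hence $\mathcal I_T=O(T^{-1/2})$.

**Lemma 3 (Persistent windows).** Suppose there are $n_0,P,r,c>0$ such that every sufficiently large $i$ has an infinite design with the following properties.

- Before time $i-n_0$, all Hessians equal one scalar matrix.
- As long as both runs stay within distance $r$ of the origin from time $i-n_0$ on, every $P$ consecutive times after $i+P$ include a time $t$ with $\|(H_t-\tilde H_t)b_t\|\ge c$.

Then $\mathcal I_T=\Omega(T^{-1/2})$.

## 6 Theoretical Evaluation

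### 6.1 Storage for a Single Deletion

**Theorem 1 (Linear storage).** Fix $\kappa>1$, $\tau\ge1$ and $\alpha>0$. There are $c,T_0>0$ such that, for all $d\ge2$ and $T\ge T_0$, some finite family of streams forces every unlearner with accuracy $c$ to use at least $c\,dT$ bits. All losses in the family have minimizers of norm at most $2$. The runs and the replays used in the proof stay in the unit ball.

The order $dT$ is optimal for bounded replays, since a summary can list all $T$ replays rounded to a net.

**Corollary 1 (Certified removal).** Suppose retraining releases $w^{-i}+Z$, where $\Pr[\|Z\|>c]\le p$. Suppose an unlearner satisfies
$$\Pr[\hat w\in S]\le e^{\varepsilon^*}\Pr[w^{-i}+Z\in S]+\delta^*$$
for all streams, requests and measurable $S$, with $e^{\varepsilon^*}p+\delta^*\le1/3$. Then it uses $\Omega(dT)$ bits.

This follows by taking $S=\{w:\|w-w^{-i}\|>c\}$. The case $Z=0$ is the certificate in [1]. For this learner, therefore, no deletion rule achieves that certificate with $\delta^*\le1/3$ and $o(dT)$ bits.

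### 6.2 The Threshold for One Pair

**Theorem 2 (Exact threshold).** Let $\tau=1$, $\alpha\ge12$ and $\kappa_*=\frac12+\sqrt2$.

(a) If $d=2$ and $\kappa<\kappa_*$, then $\mathcal I_T=O(1/T)$.

(b) If $d\ge2$ and $\kappa>\kappa_*$, then $\mathcal I_T=\Omega(T^{-1/2})$. This order is exact when $d=2$ and $\kappa_*<\kappa\le2$.

### 6.3 The Threshold for Long Windows

**Theorem 3 (Square-root law).** There are absolute constants $c,C,\tau_0>0$ such that the following hold for $\alpha\ge12$.

(a) For every $\tau$ and $d$, if $\kappa\le1+c/(\sqrt\tau\log2\tau)$, then $\mathcal I_T=O(1/T)$.

(b) If $\tau\ge\tau_0$, $d\ge2$ and $\kappa\ge1+C/\sqrt\tau$, then $\mathcal I_T=\Omega(T^{-1/2})$.

In Theorems 2 and 3, the constants in the bounds on $\mathcal I_T$ may depend on $\kappa,\tau,\alpha$, but not on $d$.

**Interpretation.** Below the threshold, the unchanged model is already within $O(1/T)$ of the replay. Above it, one point can move the model by the order of the statistical error of the whole sample. A correction of length $O(\eta_T)$ cannot close that gap. The lower bounds in Theorems 2 and 3 use gradients of norm close to one, so they do not depend on the small gradients exploited in Theorem 1.

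## 7 Conclusion

Discarding old curvature pairs does not bound how long L-BFGS remembers them. On arbitrary streams, one deletion costs linear storage. On centred streams, the range of condition numbers that guarantees $O(1/T)$ influence shrinks to the single value $1$ as the window grows.

These results concern the standard learner, with no damping and no noise added to insertions. They leave open the logarithmic gap in Theorem 3, the behavior at $\kappa_*$, and the exact one-pair threshold for $d>2$. We also have not proved a storage lower bound for centred streams.

## 8 Appendix

Auxiliary notation is local to each subsection. We write $\Delta X=X-\tilde X$.

### 8.1 Proof of Lemma 1

Part (a) follows by substitution in (1).

For (b), note that $\|V_j\|\le\kappa$ and $\gamma_j\in[1/\kappa,1]$. Thus $H$ is a sum of boundedly many products of bounded Lipschitz factors. On $B=H^{-1}$, the update is
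$$B\mapsto B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{a},$$
so $\|H^{-1}\|\le(\tau+1)\kappa$.

Part (c) follows from the planar identity $I-ys^\top/\sigma=s^\perp y^{\perp\top}/\sigma$. In (d), every factor is block diagonal with respect to the plane and its orthogonal complement. ∎

### 8.2 Proof of Theorem 1: Linear Storage

Write $e=e_1$. By the standard packing bound, there is a set $\mathcal U$ of unit vectors orthogonal to $e$, at pairwise distance at least $1$, with $|\mathcal U|\ge2$ and $\log|\mathcal U|=\Omega(d)$.

Implied constants below depend only on $\tau$ and $\alpha$. We choose $\varepsilon\le\min(1,\kappa-1)$ small, then $\theta$ small, then $\theta'$ much smaller than $\varepsilon\theta$, and finally $T$ large.

The stream begins with at least $T/2$ copies of $\frac12\|w\|^2$, which leave $w=0$. It continues with $n=\lfloor\theta'T\rfloor$ encoding blocks and ends with $\lfloor\theta T\rfloor$ amplifying blocks. Each block has $2\tau+2$ items, and all step sizes in the blocks are $\Theta(1/T)$.

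**Encoding a secret.** Fix $(u_1,\dots,u_n)\in\mathcal U^n$. Encoding block $k$ consists of:

1. $\tau$ copies of $\frac12\|w-e\|^2$;
2. the *marker* $\frac{1+\varepsilon}2\|w-e\|^2$;
3. the loss $\frac12\|w-u_k\|^2$;
4. $\tau$ more copies of $\frac12\|w-e\|^2$.

At both ends of a block, the window contains only identity Hessians. Hence $H=I$ through the marker step, and by then the incoming pairs have expired. The effect of a block therefore depends on the past only through the incoming iterate and the step sizes.

Throughout this stage $\|w\|=O(\theta')$, so all gradients have norm at least $1/2$. By Lemma 1(b) and induction along a block, each vector $Hg$ is a bounded Lipschitz function of the incoming iterate and the step sizes.

Evaluate these functions at $w=0$ and zero step sizes. Every item except the third has $Hg$ equal to a multiple of $e$ that does not depend on $u_k$. For the third, $-Hg=u_k/(1+\varepsilon)$ if the marker is present, because then $\gamma=1/(1+\varepsilon)$. Without the marker, $-Hg=u_k$.

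Deleting marker $k$ thus creates a displacement of size $O(1/T)$. Each later encoding block changes that displacement by $O(T^{-2})$, including the effect of shifting the step sizes by one index.

Let $\bar w$ be the iterate of the full run at the end of this stage, and let $\bar\eta$ be its last step size. All step sizes in the stage are $\bar\eta(1+O(\theta'))$. The replay without marker $k$ therefore ends the stage at
$$\bar w+\bar\eta\bigl(a_0e+\varepsilon'u_k+O(\theta')\bigr),\qquad \varepsilon'=\frac{\varepsilon}{1+\varepsilon},\tag{5}$$
where the scalar $a_0$ depends only on $\tau$ and $\varepsilon$.

**Amplifying all replays at once.** Initialize a centre $q=\bar w+\bar\eta(a_0-2\varepsilon')e$. Each amplifying block consists of:

1. $2\tau$ copies of $\frac12\|w-q\|^2$;
2. the loss $\frac12(w-q)^\top(I+\varepsilon ee^\top)(w-q)$;
3. the loss $\frac12\|w-q-e\|^2$.

After the block, move $q$ by $\eta(1-\frac85\varepsilon)e$, where $\eta$ is the replays' step size on the last item. This step size is the same for every $k$.

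Fix $k$, and let $z$ be its replay's iterate minus $q$. By (5), initially
$$z=\bar\eta\varepsilon'\bigl(2e+u_k+O(\theta'/\varepsilon)\bigr).$$
Let $u=u_k+O(\theta'/\varepsilon)$ be the unit vector along the component of this $z$ orthogonal to $e$. By Lemma 1(a) and (d), $z$ remains in the span of $e$ and $u$. Write $z=(z_1,z_2)$ in this basis, and put $p=z_2/z_1$ at the start of a block.

The first $2\tau+1$ items change $z$ by $O(\eta\|z\|)$. During the second group of $\tau$ items, $H=I$ and the unit vector $\hat z$ along $z$ is constant. The next item stores a direction $s=\hat z+O(\varepsilon)$.

Now consider the matrix $H$ used on the last item. Before its final update it equals $\gamma I$ if $\tau=1$, and $\gamma I+(1-\gamma)\hat z\hat z^\top$ otherwise. Since $V^\top s=0$, we have $V^\top\hat z=O(\varepsilon)$. So $H$ is within $O(\varepsilon^2)$ of the one-pair matrix in Lemma 1(c). With $s=(\cos\varphi,\sin\varphi)$,
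$$a=1+\varepsilon\cos^2\varphi,\qquad \hat y=s+\varepsilon(\cos\varphi\,e-\cos^2\varphi\,s)+O(\varepsilon^2).$$
Substitution gives
$$He=e-2\varepsilon\cos^2\varphi\,e+\varepsilon\cos\varphi\cos2\varphi\,s+O(\varepsilon^2).$$
Including the move of the centre, and using $\eta\le\varepsilon$, the block changes $z$ by
$$\eta\varepsilon\bigl(v(p)+O(\varepsilon+\|z\|/\varepsilon)\bigr),\qquad v(p)=\frac{1-p^2}{(1+p^2)^2}(1,p)+\Bigl(\frac85-\frac2{1+p^2},\,0\Bigr).\tag{6}$$

We have $v(\frac12)=\frac{12}{25}(1,\frac12)$, and the slope $v_2(p)/v_1(p)$ has derivative $-\frac13$ at $p=\frac12$. Choose a small absolute $\zeta>0$. Then $v$ maps $[\frac12-\zeta,\frac12+\zeta]$ to a compact subset of the interior of the convex cone
$$\mathcal K=\{z:z_1>0,\ |z_2/z_1-\tfrac12|\le\zeta\}.$$
The initial $z$ lies in $\mathcal K$. While it stays there, (6) and Gronwall's inequality give $\|z\|=O(\varepsilon\theta)$. For small $\varepsilon$ and $\theta$, each increment (6) then lies in $\mathcal K$ and has second coordinate $\Omega(\varepsilon/T)$. By induction $z$ never leaves $\mathcal K$. It ends with $z_2\ge\rho$, for some $\rho=\Theta(\varepsilon\theta)$ independent of $k$.

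**Decoding.** The component of the final replay orthogonal to $e$ is $z_2u+O(\theta')$. Take any estimate within $\rho/10$ of this replay, project it orthogonally to $e$, and normalize. For small $\theta'$ the result is at distance less than $1/2$ from $u_k$, so it identifies $u_k$.

Draw the $u_k$ independently and uniformly from $\mathcal U$. The request to delete marker $k$ does not depend on them. Let $S$ be the summary and $R$ the shared randomness. Independence and Fano's inequality with error $1/3$ give
$$M\ge I(u_1,\dots,u_n;S\mid R)\ge\sum_kI(u_k;S\mid R)\ge0.08\,n\log_2|\mathcal U|.$$
This is at least $c\,dT$ for a suitable $c\le\rho/10$. Finally, all centres $q$ and all iterates considered have norm $O(\theta)$, which gives the boundedness claims. ∎

### 8.3 From the Window to the Parameter

**Proof of Lemma 2.** By (3), Lemma 1(b) and $\alpha\ge12$, we have $\|I-\eta_tH_tA_t\|^2\le1-5/t$ for all $t$ beyond a constant. Expand the second and fourth moments of
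$$w_{t+1}=(I-\eta_tH_tA_t)w_t+\xi_t\eta_tH_tb_t .$$
Since $\xi_t$ is independent of the other factors,
$$\mathbb E\|w_{t+1}\|^2\le(1-5/t)\,\mathbb E\|w_t\|^2+Ct^{-2},$$
$$\mathbb E\|w_{t+1}\|^4\le(1-5/t)\,\mathbb E\|w_t\|^4+Ct^{-2}\,\mathbb E\|w_t\|^2+Ct^{-4}.$$
Thus $\mathbb E\|w_t\|^2=O(1/t)$ and $\mathbb E\|w_t\|^4=O(t^{-2})$. The replay is also a run on a centred stream, so it obeys the same bounds.

Put $m_t=\mathbb E\|\Delta w_t\|^2$. If $\kappa\|w_t\|\le\frac12$, then $\|g_t\|\ge\frac12$ and $\chi_t\le4\kappa\|\Delta w_t\|$. Otherwise $\chi_t\le8\kappa^2\|w_t\|^2$. Hence $\mathbb E\chi_t^2\le C(m_t+t^{-2})$.

For $t>i$,
$$\Delta w_{t+1}=(I-\eta_tH_tA_t)\Delta w_t-(\eta_tH_t-\eta_{t-1}\tilde H_t)(A_t\tilde w_t-\xi_tb_t).$$
Average over $\xi_t$ and use $\|x+y\|^2\le(1+1/t)\|x\|^2+(1+t)\|y\|^2$. This gives
$$m_{t+1}\le(1-4/t)m_t+\frac Ct\,\mathbb E\bigl[(\|\Delta H_t\|^2+t^{-2})(\|\tilde w_t\|^2+1/t)\bigr].$$
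For $r>0$ and $t\ge1/r$, we have $\|\tilde w_t\|^2+1/t\le2r+\|\tilde w_t\|^4/r$. Since $\chi_j\le2$,
$$\mathbb E\bigl[\chi_j^2(\|\tilde w_t\|^2+1/t)\bigr]\le Cr(m_j+j^{-2})+C/(rt^2).$$
Apply (4) and the bound $\sum_{j<t}\varrho^{t-j}j^{-2}\le C't^{-2}$. We obtain
$$m_{t+1}\le(1-4/t)m_t+\frac{Cr}t\sum_{i<j<t}\varrho^{t-j}m_j+C_rt^{-3}+C\varrho^{t-i}t^{-2},$$
where only $C_r$ depends on $r$.

Fix $r$ with $CC'r\le\frac12$, and let $M_t=\max\{2C_r,\max_{i<j\le t}j^2m_j\}$. Then
$$t^2m_{t+1}\le(1-3/t)M_t+C\varrho^{t-i}.$$
It follows that $M_{t+1}\le M_t+4C\varrho^{t-i}$ for all $t>i$ beyond a constant. Also $m_{i+1}=O(i^{-2})$, and $m_t=O(1)$ for bounded $t$. So $M_t$ is bounded uniformly in $i$ and the design. ∎

**Proof of Lemma 3.** Let $i=\lfloor(1-\theta)T\rfloor$ with $\theta\le\frac12$. In the initial phase $H_tA_t=I$ for $t\ge2$, so $\mathbb E\|w_{i-n_0}\|^2=O(1/T)$.

The remaining steps have size $O(1/T)$ and bounded preconditioners. Gronwall's and Doob's inequalities give
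$$\mathbb E\max_{i-n_0\le t\le T+1}\|w_t\|^2=O(1/T),$$
with a constant independent of $\theta$. The same holds for the replay. Both runs therefore stay within distance $r$ of the origin with probability $1-O(1/T)$.

Now write
$$\Delta w_{T+1}=\Delta w_{i+1}+\sum_{t>i}\xi_t(\eta_tH_t-\eta_{t-1}\tilde H_t)b_t-\sum_{t>i}\bigl(\eta_tH_tA_tw_t-\eta_{t-1}\tilde H_tA_t\tilde w_t\bigr).$$
The first term has $L^2$ norm $O(1/T)$, and the last has $L^2$ norm at most $C\theta/\sqrt T$. The middle term is a martingale. By orthogonality of its increments and the hypothesis, its $L^2$ norm is at least $c'\sqrt{\theta/T}$ for large $T$. Choose $\theta$ so that $c'\sqrt\theta\ge2C\theta$. ∎

By Lemma 1(d), planar designs embed in every dimension $d\ge2$. We therefore prove both remaining lower bounds in the plane.

### 8.4 Proof of Theorem 2: Exact Threshold

**The gain of one update.** Identify the plane with $\mathbb C$. Rotating or rescaling a Hessian does not affect the following calculation, so take $A=\operatorname{diag}(1,\kappa)$. Let $\varphi$ and $\psi(\varphi)$ be the angles of $s$ and $As$. By Lemma 1(c),
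$$Hg\ \parallel\ g+\omega\bar g,\qquad \omega=\tfrac12(e^{2\mathrm i\varphi}-e^{2\mathrm i\psi})=\mathrm i\sin(\varphi-\psi)\,e^{\mathrm i(\varphi+\psi)}.$$
The next direction has angle $F(\varphi)=\arg g+\arg(1+\omega v)$, where $v=\bar g/g$. Thus
$$F'=\operatorname{Im}\frac{\omega'v}{1+\omega v}.$$
As $v$ ranges over the unit circle, $v/(1+\omega v)$ traces the circle with centre $-\bar\omega/(1-|\omega|^2)$ and radius $1/(1-|\omega|^2)$. Therefore
$$\max_g|F'|=\frac{|\omega'|+|\operatorname{Im}(\bar\omega\omega')|}{1-|\omega|^2}.$$

Put $p=\psi'\in[1/\kappa,\kappa]$, $\nu=\sin^2(\varphi-\psi)$ and $k=(\kappa-1)/(\kappa+1)$. With $N=\|As\|^2$ and $a=s^\top As$, we have
$$p=\kappa/N,\qquad 1-\nu=a^2/N,\qquad N+\kappa=(1+\kappa)a.$$
These identities give $4p(1-\nu)=(1-k^2)(1+p)^2$, and in particular $\nu\le k^2$. Consequently
$$|\omega|^2=\nu,\qquad \operatorname{Im}(\bar\omega\omega')=\nu(1+p),\qquad |\omega'|^2=(1+p)^2-4p(1-\nu)=k^2(1+p)^2 .$$
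With $R=\sqrt{2(1+\kappa)}$, it follows that
$$\max_g|F'|=\frac{(1+p)(k+\nu)}{1-\nu}=R^2-\frac{R^2}{1+p}-(1+p).$$
This is largest at $1+p=R$, which is attained because $2\le R\le1+\kappa$. Hence
$$L(\kappa):=\max_{g,\varphi}|F'(\varphi)|=R^2-2R.\tag{7}$$
The function $L$ is increasing. It equals $1$ exactly when $R=1+\sqrt2$, that is, when $\kappa=\kappa_*$.

**Below the threshold.** Suppose $\kappa\le2$. The eigenvalues of $H$ are $(1\pm\sqrt\nu)/a$, so $H\succeq I/3$ and $H$ has condition number at most $2$. By the bound $\nu\le k^2$, each of $H_t$ and $A_t$ turns a vector by at most $\arcsin\frac13$. Hence
$$x^\top H_tA_tx\ge\tfrac13\cos(2\arcsin\tfrac13)\|x\|^2=\tfrac7{27}\|x\|^2.$$
This proves (3), and with it the upper bound in (b).

Let $\vartheta_t$ be the angle between the lines of $s_t$ and $\tilde s_t$. For $t>i$, (7) and Lemma 1(b) give
$$\vartheta_{t+1}\le L(\kappa)\vartheta_t+C\chi_{t+1},\qquad\|\Delta H_{t+1}\|\le C\vartheta_t.$$
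If $\kappa<\kappa_*$, iteration and Cauchy–Schwarz give (4). Lemma 2 proves (a).

**Above the threshold.** For $\kappa'\in(\kappa_*,\kappa]$, take $A=\operatorname{diag}(1,\kappa')$. Choose $\varphi_0$ and a unit vector $g=b$ attaining (7). Set
$$G(x)=\pm\bigl(F(\varphi_0+x)-F(\varphi_0)\bigr),$$
with the sign that makes $G'(0)=L(\kappa')>1$.

By compactness, along some sequence $\kappa'\downarrow\kappa_*$ these functions converge in $C^1$ to a bounded analytic function $G_*$. It satisfies $G_*(0)=0$, $G_*'(0)=1$ and $|G_*'|\le1$. Being bounded and analytic, $G_*$ cannot have derivative $1$ on an interval. So for small $\zeta>0$, we have $G_*'>0$ on $[-\zeta,\zeta]$ and $|G_*(\pm\zeta)|<\zeta$.

Fix $\kappa'$ in the sequence close enough to $\kappa_*$ that $G$ has these two properties. Since $G'(0)>1$, there is a small $\zeta'>0$ such that $G$ maps each of
$$J_+=[\zeta',\zeta],\qquad J_-=[-\zeta,-\zeta']$$
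into its own interior.

We now build a design that iterates $G$. Let $O$ be the orthogonal map sending each angle $\varphi_0+x$ to $F(\varphi_0)\pm x$. For $t>i$, put
$$O_{t+1}=O_tO,\qquad A_t=O_tAO_t^\top,\qquad b_{t+1}=O_tb.$$
Write the angle of the line $O_t^\top s_t$ as $\varphi_0+x_t$. Then $x_{t+1}=G(x_t)$, up to an error of at most $C\|w_{t+1}\|$. For small $r$, a run that enters $J_+$ or $J_-$ stays there while $\|w\|\le r$.

It remains to separate the two runs. Before time $i$, use $A_t=I$ and $b_t=e_1$. Let $A_i=A$ and $b_i=(1,1)/\sqrt2$. The one-pair matrix $H$ built from $(b_i,Ab_i)$ is bounded away from the scalar matrices for $\kappa'$ near $\kappa_*$. If $\zeta$ was chosen small enough, $H$ therefore turns some unit vector by exactly $\zeta+\zeta'$. Take that vector as $b_{i+1}$.

Choose $O_{i+1}$ to place $b_{i+1}$ at the midpoint of $J_-$ and $Hb_{i+1}$ at the midpoint of $J_+$. The replay has $\tilde H_{i+1}=I$ and enters $J_-$, while the full run enters $J_+$. From then on, the lines of $H_tb_t$ and $\tilde H_tb_t$ remain a fixed distance apart. Both vectors have norms bounded below, so Lemma 3 applies. ∎

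### 8.5 Proof of Theorem 3(a): Forgetting with a Long Window

Put $\varepsilon=\kappa-1$ and $\Lambda=\log2\tau$, and assume that $\varepsilon\sqrt\tau\Lambda$ is small. Here $\lesssim$ hides absolute constants. Choose signs so that $\delta_j=\|\Delta s_j\|$ is the distance between the two stored lines.

**Expanding the window.** Write $y_j/a_j=s_j+f_j$, where $f_j\perp s_j$ and $\|f_j\|\le\varepsilon$. Let
$$c_j=\tfrac12(1/a_j-1+\|f_j\|^2)s_j-f_j,\qquad W_{j,t}=V_{t-1}^\top\cdots V_j^\top,\qquad W_{t,t}=I .$$
Update (1) sends $I$ to $I+s_jc_j^\top+c_js_j^\top$. Hence
$$H_t-I=(\gamma_{t-1}-1)W_{t-\tau,t}W_{t-\tau,t}^\top+\sum_{j=t-\tau}^{t-1}W_{j+1,t}(s_jc_j^\top+c_js_j^\top)W_{j+1,t}^\top .\tag{8}$$
For $1<t\le\tau$, replace $t-\tau$ by $1$. Since $f_j=(A_j-a_jI)s_j/a_j$ and $1/\gamma_j=a_j(1+\|f_j\|^2)$,
$$\|c_j\|+|\gamma_j-1|\lesssim\varepsilon,\qquad \|\Delta f_j\|+\|\Delta c_j\|+|\Delta\gamma_j|\lesssim\varepsilon\delta_j .$$

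**An energy estimate.** Consider at most $\tau$ steps of the recursion
$$x_{j+1}=V_j^\top x_j+u_js_j+r_j,$$
with scalar inputs $u_j$, vector inputs $r_j$ and initial value $x$. We claim that
$$\max_j\|x_j\|+\Bigl(\sum_j(s_j^\top x_j)^2\Bigr)^{1/2}\lesssim\|x\|+\|u\|_2+\sum_j\|r_j\|.\tag{9}$$
When all $r_j=0$,
$$\begin{aligned}\|x_{j+1}\|^2&=\|x_j\|^2-(s_j^\top x_j)^2+(u_j-f_j^\top x_j)^2\\&\le(1+2\varepsilon^2)\|x_j\|^2-(s_j^\top x_j)^2+2u_j^2.\end{aligned}$$
Because $\varepsilon^2\tau\le1$, iteration bounds the maximum, and summation then bounds the second term of (9). The inputs $r_j$ are added by linearity.

Fix a block $\mathcal B$ of $\tau$ consecutive times whose preceding block $\mathcal B^-$ lies after $i$. Put
$$D^2=\sum_{j\in\mathcal B^-\cup\mathcal B}\delta_j^2.$$
Within these blocks, drive the recursions of both runs with the same $x$ and $u$, where $\|x\|+\|u\|_2\le1$ and all $r_j=0$. Their difference satisfies
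$$\Delta x_{j+1}=V_j^\top\Delta x_j-\bigl((\Delta s_j+\Delta f_j)^\top\tilde x_j\bigr)s_j+\bigl(u_j-(\tilde s_j+\tilde f_j)^\top\tilde x_j\bigr)\Delta s_j .$$
By (9) for the replay, the coefficients of $s_j$ have $\ell^2$ norm $\lesssim D$, and the coefficients of $\Delta s_j$ have $\ell^2$ norm $\lesssim1$. By Cauchy–Schwarz, the norms of the last terms sum to $\lesssim D$. A second application of (9) yields
$$\max_j\|\Delta x_j\|+\Bigl(\sum_j\bigl(\Delta(s_j^\top x_j)\bigr)^2\Bigr)^{1/2}\lesssim D.\tag{10}$$

**Bounding one rectangle.** Let $z_t=(H_t-I)s_t$. By (8), the vectors $z_t$ for $t\in\mathcal B$ involve the index band
$$\{(j,t):t\in\mathcal B,\ t-\tau\le j<t\}.$$
Take a product of intervals $\mathcal J\times\mathcal T$ inside this band, and let $m=\min\mathcal T$. Define three matrices by their columns:
$$K=(W_{j+1,m}s_j)_{j\in\mathcal J},\qquad \Gamma=(W_{j+1,m}c_j)_{j\in\mathcal J},\qquad Q=(W_{m,t}^\top s_t)_{t\in\mathcal T}.$$
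The matrix $K$ maps inputs $u$ to the state $x_m$. The matrix $Q^\top$ maps $x_m$ to the values $s_t^\top x_t$. By (9) and (10), each of $K$, $Q$ and the matrices $W$ has operator norm $\lesssim1$, and differs between the runs by $\lesssim D$.

For $Z=K\Gamma^\top+\Gamma K^\top$, this gives
$$\|Z\|_F\lesssim\varepsilon\sqrt{|\mathcal J|},\qquad\|\Delta Z\|_F\lesssim\varepsilon\sqrt{|\mathcal J|}\,D.$$
Taking $\mathcal T=\{t\}$ and $\mathcal J$ equal to its whole window shows that
$$\|H_t-I\|\lesssim\varepsilon\sqrt\tau,\qquad\|\Delta H_t\|\lesssim\varepsilon\sqrt\tau D.\tag{11}$$
The first bound involves only one run and holds at all times. It implies (3).

A general rectangle contributes $W_{m,t}ZQ_t$ to $z_t$, where $Q_t$ is column $t$ of $Q$. Summed over $t\in\mathcal T$, the squared norms of these contributions are $\lesssim\|ZQ\|_F^2\lesssim\varepsilon^2|\mathcal J|$. Changing one factor at a time bounds the corresponding sum for their differences by $\lesssim\varepsilon^2|\mathcal J|D^2$.

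**Summing the rectangles.** We use the dyadic decomposition from the Rademacher–Menshov inequality. The band consists of two triangles. Repeated halving partitions them into $O(\Lambda)$ layers of rectangles. Within one layer, the intervals $\mathcal J$ are disjoint, and so are the intervals $\mathcal T$.

Each layer therefore contributes $\lesssim\varepsilon\sqrt\tau$ to $(z_t)_{t\in\mathcal B}$ in $\ell^2$, and $\lesssim\varepsilon\sqrt\tau D$ to its difference. The first term of (8) obeys the same bounds. Thus
$$\sum_{t\in\mathcal B}\|z_t\|^2\lesssim\varepsilon^2\tau\Lambda^2,\qquad\sum_{t\in\mathcal B}\|\Delta z_t\|^2\lesssim\varepsilon^2\tau\Lambda^2D^2.\tag{12}$$

**Closing the recursion.** Fix $t\in\mathcal B$ with both gradients nonzero, and drop the subscript. Since $g\parallel H^{-1}s=s-H^{-1}z$, the vector $\tilde Hg$ is parallel to
$$\tilde HH^{-1}s=s-\Delta z+(\tilde H-I)\Delta s+(\Delta H)H^{-1}z .$$
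Its line is within $\lesssim\chi$ of the line of $\tilde s\parallel\tilde H\tilde g$. By (11),
$$\delta_t\lesssim\chi_t+\|\Delta z_t\|+\varepsilon\sqrt\tau\,(\delta_t+D\|z_t\|).$$
This also holds when a gradient vanishes, because then $\chi_t=2$.

Square, sum over $\mathcal B$, and apply (12). If $\varepsilon\sqrt\tau\Lambda$ is below a small absolute constant, then
$$\sum_{\mathcal B}\delta_t^2\le\tfrac14D^2+C\sum_{\mathcal B}\chi_t^2,\qquad\text{so}\qquad\sum_{\mathcal B}\delta_t^2\le\tfrac13\sum_{\mathcal B^-}\delta_t^2+C'\sum_{\mathcal B}\chi_t^2 .$$
Iterate this inequality backward from the window of $H_t$, using $\delta_j\le2$ within $2\tau$ steps of $i$. Lemma 1(b) gives (4) with $\varrho=3^{-1/\tau}$, and Lemma 2 completes the proof. ∎

### 8.6 Proof of Theorem 3(b): Remembering with a Long Window

We construct a design in which the coefficient $h$ of (2) can remain near either $\frac12$ or $1$. One item switches it from the first value to the second.

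Use
$$A_t=a\begin{pmatrix}1&\beta_t\\\beta_t&1\end{pmatrix},\qquad \beta_t=\frac{B_t}{\mu\sqrt\tau},\qquad b_t\parallel\Bigl(1,\ \beta_{t-1}+\frac{\mu U_t}{\sqrt\tau}\Bigr),$$
where $U_t\in\{0,1\}$ and $a=1/(1-\max_t|\beta_t|)$. Both $\mu$ and the bound on $|B_t|$ will be absolute constants. For large $\tau$, this gives $I\preceq A_t\preceq(1+C/\sqrt\tau)I$. The common factor $a$ rescales $H$ without changing any direction, so we compute with $a=1$.

We first fix a period $P$ and the patterns of $B_t$. We then take $\mu$ small, $\tau$ large, and the radius $r$ of Lemma 3 small, in that order. The symbol $\approx$ denotes an error that these choices make as small as desired, uniformly in time. Implied constants depend only on the patterns.

**The reduced dynamics.** Rescale the stored directions as $s_t=(1,x_t)$, with $x_t=\mu X_t/\sqrt\tau$. Let $h_t$ be the coefficient of $H_{t+1}$ in (2). We maintain inductively that
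$$|X_t|\le3,\qquad h_t\in[0.4,1.1].\tag{13}$$
We have $y_j=(1+\beta_jx_j,\ \beta_j+x_j)$ and $\sigma_j=1+2\beta_jx_j+x_j^2$.

Let $k_j$ be the successive coefficients in (2) as $H_{t+1}$ is rebuilt from its window. The first is $\approx1$, because $\gamma_t\approx1$. The others satisfy
$$k_j=\frac{k_{j-1}\bigl(1+\beta_{j-1}(x_{j-1}+x_j)+x_{j-1}x_j\bigr)^2+(x_j-x_{j-1})^2/\sigma_{j-1}}{\sigma_j^2}.$$
The multiplier of $k_{j-1}$ is $1+O(1/\tau)$. The additive term is nonnegative and $O(\mu^2/\tau)$. Hence all $k_j$ are bounded above and away from zero, and
$$\log\frac{k_j}{k_{j-1}}=2(\beta_{j-1}-\beta_j)x_j+2(\beta_{j-1}x_{j-1}-\beta_jx_j)+O(\mu^2/\tau+\tau^{-2}).$$
The middle term telescopes, leaving
$$\log h_t\approx\frac1\tau\sum_{j=t-\tau+1}^{t}2(B_{j-1}-B_j)X_j.\tag{14}$$

Next let $b=(1,\beta_t+v)$ with $v=\mu U_{t+1}/\sqrt\tau$. Then
$$s_t^\top b/\sigma_t=1+O(1/\tau),\qquad y_t^{\perp\top}b=v-x_t+\beta_tx_t(\beta_t+v).$$
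By (2), the slope of $H_{t+1}b$ is $x_t+h_t(v-x_t)+O(\mu^{-1}\tau^{-3/2})$. The actual gradient line is within $O(r)$ of the line of $b$. Therefore
$$X_{t+1}\approx(1-h_t)X_t+h_tU_{t+1}.\tag{15}$$
Since $0.6\cdot3+1.1<3$, this preserves the first bound in (13).

**Programming the feedback.** Let $\Phi:[0.4,1.1]\to[\log\frac12,0]$ be continuous. Apply the Weierstrass theorem to $\Phi(h)/h^2$. It gives a polynomial $Q(p)=\sum_kq_kp^k$ with
$$Q(1)=0,\qquad|hQ(1-h)-\Phi(h)|\le0.005\quad\text{on }[0.4,1.1].$$
A *$\Phi$-period* occupies times $t_0,\dots,t_0+P-1$, where $P>\deg Q$. It has $U_{t_0}=1$ and $U_t=0$ at its other times. Starting from $B_{t_0-1}=0$, it sets
$$2(B_{t_0+k-1}-B_{t_0+k})=Pq_k,\qquad 0\le k<P.$$
Because $Q(1)=0$, the period ends with $B=0$.

By (14), $h_t\approx h:=h_{t_0-1}$ throughout one period. By (15),
$$X_{t_0+k}\approx(1-h)^k\bigl(h+(1-h)X_{t_0-1}\bigr).$$
In particular, every period ends with $|X|\le4(0.6)^{P-1}$. Choose $P$ large enough that this carry-over is negligible. Each period then contributes $P(\Phi(h)\pm0.01)$ to the sum in (14), and has $X_{t_0}=h\pm0.01$.

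The two incomplete periods in a window change the right side of (14) by $O(1/\tau)$. It follows that $\log h_t\in[\log\frac12-0.02,\ 0.02]$, which preserves the second bound in (13).

**Creating two states.** We use two functions, with a common $P$. Let $\Phi_0\equiv\log\frac12$. Let $\Phi_1$ equal $\log\frac12$ on $[0.4,0.6]$, equal $0$ on $[0.9,1.1]$, and be linear in between. The design has four parts:

1. an initial phase with $B_t=U_t=0$, in which $X_t=0$ and $h_t=1$;
2. $\lceil\tau/P\rceil+1$ consecutive $\Phi_0$-periods;
3. the item $i$, with $\beta_i=0$ and the exceptional direction $b_i=e_2$;
4. $\Phi_1$-periods thereafter.

At the end of part 2, (14) gives $\log h=\log\frac12\pm0.02$. The replay skips part 3. Since $\Phi_1=\log\frac12$ on this range, induction in (14) keeps $\log\tilde h_t=\log\frac12\pm0.02$.

In the full run, $\beta_{i-1}=0$ and (2) give the unit direction $s_i=e_2+O(\mu/\sqrt\tau)$, with $y_i=s_i$. Consider any later window that contains this pair, and let $H$ be the matrix just before its update. The update produces
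$$s_is_i^\top+(s_i^{\perp\top}Hs_i^\perp)\,s_i^\perp s_i^{\perp\top}.$$
If the pair is the oldest in the window, then $H=\gamma_tI$ and the result is $\approx I$. Otherwise $H$ has the form (2) for pair $i-1$, with a bounded coefficient, and the result is $I+O(1/\tau)$.

In particular, $H_{i+1}=I+O(1/\tau)$, so $X_{i+1}\approx1$. The derivation of (14) and (15) now restarts as if $h_i=1$ and $X_i=0$, with the sum restricted to $j>i$. Since $\Phi_1=0$ near $1$, induction gives $|\log h_t|\le0.02$ for all $t>i$.

At the first time of every later period, $X_t\ge0.9$ and $\tilde X_t\le0.6$. The lines of $H_tb_t$ and $\tilde H_tb_t$ are then at distance $\Omega(\mu/\sqrt\tau)$, uniformly in time. Both vectors have norms bounded below, so Lemma 3 applies. ∎
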